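\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\bm{x}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\lVert #1\rVert_{\mathrm{av}}}
\newcommand{\RR}{\textsc{RR}}
\newcommand{\syncshuf}{\textsc{SyncShuf}}
\newcommand{\Fobj}{\mathcal F_{\rm obj}}
\newcommand{\Fcmp}{\mathcal F_{\rm cmp}}

\title{Minibatch and Local SGD with Shuffling:\\Short Proofs of the Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{Minibatch} and \textbf{local Random Reshuffling} are the without-replacement versions of two standard distributed optimization methods. Yun, Rajput, and Sra proved high-probability convergence rates for both under the Polyak-{\L}ojasiewicz condition, together with matching lower bounds. We reprove these theorems at full strength with much shorter, self-contained arguments. For the upper bounds, one linear map describes an epoch of either method. A one-line estimate on this map controls all the drift, and swapping two entries of a permutation controls the noise. No Hessians, martingales, imported concentration inequalities, or union bounds are needed. The lower bounds follow from an exact formula for the mean iterate and the triangle inequality, and their large-epoch variance terms improve by a factor of the condition number. The rates for \textbf{synchronized shuffling} follow from the same tools.
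\end{abstract}

\section{Introduction}

When $M$ machines train a common model and communicate only once every $B$ gradient evaluations, there are two basic ways to use those gradients. In \textbf{minibatch SGD}, all of them are evaluated at the last shared point. In \textbf{local SGD}, each machine takes $B$ steps of its own before the iterates are averaged. In practice, each machine usually reads its $N$ data points in a fresh random order in each of $K$ epochs. The resulting methods are \textbf{minibatch $\RR$} and \textbf{local $\RR$}, where $\RR$ stands for Random Reshuffling.

Our starting point is the work of \citet{yun2022}. For smooth objectives satisfying the Polyak-{\L}ojasiewicz (P{\L}) condition, they show that minibatch $\RR$ has error $\tilde{\mathcal O}(\frac{1}{MNK^2})$ with high probability, and that local $\RR$ pays two further terms that grow with $B$. They also show that the dependence on $M$, $N$, $K$, and $B$ is optimal up to logarithms. A recent survey still lists these bounds as the best available for the two methods \citep{emmanouilidis2027}.

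The proofs are long. The upper bounds expand an epoch into products of integrated Hessians, twice over for local $\RR$, and bound the remainders by a martingale concentration inequality. The lower bounds rest on nine auxiliary lemmas. For a \emph{single} machine, it is known that Hessians can be avoided by bounding the drift in terms of itself \citep{mishchenko2020,nguyen2021,lu2022,yu2023,li2025}. The high-probability versions of that argument still import a concentration theorem, and they do not treat machines that drift apart and are averaged in the middle of an epoch.

\subsection{Our contributions}
\begin{itemize}
\item In Section~\ref{sec:upper}, we recover the main convergence results of \citet[Theorems~1 and~2]{yun2022} with \emph{one} proof (Theorem~\ref{thm:upper}). Local updates add no step to the argument. The complete proof, including its only lemma, is in Appendices~\ref{app:upper} and~\ref{app:swap}.
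\item In Section~\ref{sec:lower}, we recover their lower bounds (their Theorems~3 and~4), again with one proof (Theorem~\ref{thm:lower}). In the variance terms, the gap to the upper bounds shrinks from $\kappa^2$ to $\kappa$, where $\kappa$ is the condition number.
\item In Section~\ref{sec:sync}, we obtain their rates for synchronized shuffling (their Theorems~6 and~7) by changing one estimate in the proof of Theorem~\ref{thm:upper}.
\end{itemize}
Appendix~\ref{app:compare} compares the proofs with earlier ones and identifies the ideas we borrow.

\section{Problem setup}
\label{sec:setup}

The setting and assumptions are those of \citet{yun2022}.

\medskip\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, use $\norm{\cdot}$ for the Euclidean norm, and put $\norm{X}_{L^p}=(\E\norm{X}^p)^{1/p}$ for a random vector $X$.

\medskip\noindent\textbf{Optimization task.}
Machine $m\in[M]$ holds components $f^m_1,\dots,f^m_N:\R^d\to\R$. The local and global objectives are $F^m=\frac1N\sum_i f^m_i$ and $F=\frac1M\sum_m F^m$. Each component is $L$-smooth, meaning that its gradient is $L$-Lipschitz. The infimum $F^*$ of $F$ is finite, and $F$ is $\mu$-P{\L}:
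\[
\norm{\nabla F(\vx)}^2\ge 2\mu\,(F(\vx)-F^*)\qquad\text{for all }\vx\in\R^d .
\]
The condition number is $\kappa=L/\mu\ge1$. No convexity is assumed.

\medskip\noindent\textbf{Algorithms.}
In each epoch, the machines draw fresh independent uniform permutations $\sigma^1,\dots,\sigma^M$ of $[N]$. Machine $m$ reads its components in the order $\sigma^m$, in rounds of $B$ components.
\begin{itemize}
\item In a round of \textbf{minibatch $\RR$}, all $MB$ gradients are evaluated at the shared iterate, which then moves by $-\eta$ times their mean.
\item In a round of \textbf{local $\RR$}, each machine starts from the shared iterate and takes one gradient step of size $\eta$ per component. The mean of the $M$ results is the new shared iterate.
\end{itemize}
Let $\vx_k$ be the shared iterate after $k$ epochs, and let $\Delta_k=F(\vx_k)-F^*$. Both methods return $\vx_K$.

\begin{assumption}[Algorithm parameters]\label{as:param}
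Throughout, $M,K\ge1$, $N\ge2$, $B$ divides $N$, and $\eta>0$ is constant. Also, $B\le N/2$ for minibatch $\RR$ and $B\ge2$ for local $\RR$.
\end{assumption}
\begin{assumption}[Intra-machine deviation]\label{as:intra}
For some $\nu\ge0$, we have $\norm{\nabla f^m_i(\vx)-\nabla F^m(\vx)}\le\nu$ for all $m$, $i$, and $\vx$.
\end{assumption}
\begin{assumption}[Objective-wise inter-machine deviation]\label{as:obj}
For some $\tau\ge0$ and $\rho\ge1$, we have $\frac1M\sum_m\norm{\nabla F^m(\vx)}\le\tau+\rho\norm{\nabla F(\vx)}$ for all $\vx$.
\end{assumption}
\begin{assumption}[Component-wise inter-machine deviation]\label{as:cmp}
Put $\bar f_i=\frac1M\sum_m f^m_i$. For some $\lambda\ge0$, we have $\norm{\nabla f^m_i(\vx)-\nabla\bar f_i(\vx)}\le\lambda$ for all $m$, $i$, and $\vx$.
\end{assumption}

\begin{definition}[Function classes]
Among the problems above, $\Fobj(L,\mu,\nu,\tau,\rho)$ consists of those satisfying Assumptions~\ref{as:intra} and~\ref{as:obj}, and $\Fcmp(L,\mu,\nu,\lambda)$ consists of those satisfying Assumptions~\ref{as:intra} and~\ref{as:cmp}.
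\end{definition}

The triangle inequality gives $\Fcmp(L,\mu,\nu,\lambda)\subset\Fobj(L,\mu,\nu,\lambda,1)$. To treat the two methods together, set
\[
(\alpha,\,b,\,\bar\rho)=
\begin{cases}
(\eta/B,\ 0,\ 1)&\text{for minibatch }\RR,\\
(\eta,\ B,\ \rho)&\text{for local }\RR .
\end{cases}
\]
Thus $\alpha$ is the step-size per gradient, and $b$ is the number of local steps in a round.

\section{Convergence of minibatch and local $\RR$}
\label{sec:upper}

\subsection{Upper bound for both methods}

\begin{theorem}[Upper bound for minibatch and local $\RR$]\label{thm:upper}
Let $F\in\Fobj(L,\mu,\nu,\tau,\rho)$, $\delta\in(0,1)$, and $p=\lceil\log(1/\delta)\rceil$. If $\bar\rho\alpha LN\le\frac16$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
\Delta_K\le e^{-\alpha\mu NK}\Delta_0+\frac{33\alpha^2L^2}{\mu}\left(p\,\nu^2\Big(\frac NM+b\Big)+\tau^2b^2\right).
\end{equation}
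In particular, with $\Lambda=\log(MNK^2)$, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For minibatch $\RR$ with $\eta=\frac{B\Lambda}{\mu NK}$ and $K\ge6\kappa\Lambda$,
\[
\Delta_K\le\frac{\Delta_0}{MNK^2}+33p\Lambda^2\,\frac{L^2}{\mu^3}\,\frac{\nu^2}{MNK^2}.
\]
\item[(b)] For local $\RR$ with $\eta=\frac{\Lambda}{\mu NK}$ and $K\ge6\rho\kappa\Lambda$,
\[
\Delta_K\le\frac{\Delta_0}{MNK^2}+33p\Lambda^2\,\frac{L^2}{\mu^3}\left(\frac{\nu^2}{MNK^2}+\frac{\nu^2B}{N^2K^2}+\frac{\tau^2B^2}{N^2K^2}\right).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}. The idea is to collect the $MN$ gradients of an epoch in one array $g$. If the epoch starts at $\vx$, these gradients are evaluated at the points $\vx-\alpha Wg$, where $W$ is a fixed linear map of norm at most $N$. So $g$ is close to the array of the same gradients evaluated at $\vx$, whose mean is exactly $\nabla F(\vx)$. The noise is governed by the squared lengths of the rows of $W$, which are at most $\frac NM+b$.
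\end{proof}

\subsection{Discussion of Theorem~\ref{thm:upper}}

\noindent\textbf{Is anything lost?}
No. Parts (a) and (b) are Theorems~1 and~2 of \citet{yun2022}, with the same function class, step-sizes, last iterate, and coefficient of $\Delta_0$. Two details improve slightly. Local $\RR$ needs $6\rho\kappa\Lambda$ epochs rather than $7\rho\kappa\Lambda$, and the confidence factor $p$ does not depend on $M$, $N$, or $K$.

\medskip\noindent\textbf{Bounds in expectation.}
The proof bounds every moment of the noise. The first moment shows that $\E\Delta_K$ satisfies \eqref{eq:upper} with $p=1$ and with $12$ in place of $33$.

\section{Lower bounds}
\label{sec:lower}

\subsection{Homogeneous machines}

\begin{theorem}[Lower bound for minibatch and local $\RR$]\label{thm:lower}
Let $N$ be even and $\kappa\ge16$. There are $F\in\Fcmp(L,\mu,\nu,0)$, with $\mu$-strongly convex components, and an initial point with $\Delta_0=\nu^2/\mu$ such that, for both methods and every $\eta>0$,
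\begin{equation}\label{eq:lower}
\E\Delta_K\ge\frac{c\,\nu^2}{\mu NK}\left(\frac1M\min\Big\{1,\frac\kappa K\Big\}+\min\Big\{1,\frac{\kappa b}{NK}\Big\}\right),
\end{equation}
where $c>0$ is a universal constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}. We use a function with derivative $ax-\frac a2|x|$, for which the mean of the last iterate is \emph{exactly} a positive combination of the numbers $\E|x_t|$. These numbers cannot all be small, because the iterate has to move by the noise that accumulates over a short time window.
\end{proof}

\noindent\textbf{Recovering the original statements.}
For every $K$, the right side of \eqref{eq:lower} is at least $\frac{c\nu^2}{\mu}(\frac1{MNK^2}+\frac b{N^2K^2})$. It is $\Omega(\frac{\nu^2}{\mu MNK})$ when $K=\mathcal O(\kappa)$, by the first term, and when $K<Mb/N$, by the second. This covers every case of Theorems~3 and~4 of \citet{yun2022}. We do not need their condition that $4$ divides $B$.

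\medskip\noindent\textbf{What is gained?}
For $K\ge\kappa$, the bound is $\Omega\big(\frac{L}{\mu^2}(\frac{\nu^2}{MNK^2}+\frac{\nu^2b}{N^2K^2})\big)$, which is $\kappa$ times the original one. \citet{cha2023} obtained this gain for $M=B=1$. The bound also has a term for local updates when $K$ is small, which \citet[Remark~2]{yun2022} note is missing from theirs.

\subsection{Heterogeneous machines}

The same argument accounts for the last term in Theorem~\ref{thm:upper}(b).

\begin{proposition}[Lower bound for local $\RR$ under heterogeneity]\label{prop:hetero}
Let $M\ge2$ and $\kappa\ge16$. There are $F\in\Fobj(L,\mu,0,\tau,1)$ and an initial point with $\Delta_0=\tau^2/\mu$ such that local $\RR$ has $\Delta_K=\Omega(\frac{\tau^2B^2}{\mu N^2K^2})$ for every $\eta>0$.
\end{proposition}

The proof is in Appendix~\ref{app:hetero}. This auxiliary bound goes back to \citet{karimireddy2020}. \citet[Proposition~5]{yun2022} state it for even $B$ and $\kappa\ge2$; we do not reprove the range $2\le\kappa<16$.

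\section{Synchronized shuffling: changing one estimate}
\label{sec:sync}

Suppose that $M$ divides $N$. In the $\syncshuf$ scheme of \citet{yun2022}, each epoch uses independent uniform permutations $\sigma$ of $[N]$ and $\pi$ of $[M]$. Machine $m$ follows the order $\sigma^m(i)=\sigma(i+\pi(m)N/M)$, with arguments read modulo $N$.

\begin{theorem}[Upper bound with $\syncshuf$]\label{thm:sync}
Let $F\in\Fcmp(L,\mu,\nu,\lambda)$, $\delta\in(0,1)$, and $p=\lceil\log(1/\delta)\rceil$. If $\alpha LN\le\frac16$, then either method with $\syncshuf$ satisfies, with probability at least $1-\delta$,
\[
\Delta_K\le e^{-\alpha\mu NK}\Delta_0+\frac{66p\,\alpha^2L^2}{\mu}\left(\frac{\nu^2N}{M^2}+\frac{\lambda^2N^2}{M}+\nu^2b+\lambda^2b^2\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:sync}. The choice $\alpha=\frac{\log(M^2NK^2)}{\mu NK}$ is allowed when $K\ge6\kappa\log(M^2NK^2)$, and it gives Theorems~6 and~7 of \citet{yun2022}.

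\section{Conclusion}

The upper bounds for minibatch and local $\RR$ follow from one linear map and one moment inequality, and the same inequality supplies the anti-concentration needed for the lower bounds. Our results leave a factor of $\kappa$ between the upper and lower bounds in the variance terms. They also give no upper bound in the small-epoch regime.

\appendix

\section{Comparisons with existing proofs}
\label{app:compare}

\paragraph{The original upper bounds.}
Following \citet{ahn2020}, \citet{yun2022} view an epoch as an inexact gradient step, and so do we. They compute the error of that step explicitly. For local $\RR$, this takes two nested expansions into matrix products, two summations by parts, and estimates for three remainders. They then prove a Hoeffding-Serfling inequality from Pinelis's martingale inequality and take union bounds over positions, machines, and epochs. Here, the one-line inequality \eqref{eq:absorb} replaces the expansions, and Lemma~\ref{lem:swap} replaces the concentration argument.

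\paragraph{Other upper bounds.}
Absorbing the drift into the left side of an inequality is standard for one machine \citep{mishchenko2020,nguyen2021,lu2022,yu2023,li2025,li2026}, and we borrow that idea. The closest high-probability analysis is that of \citet{yu2023}. It uses a matrix Bernstein inequality with intrinsic dimension, Hoeffding's comparison principle, and union bounds. The federated analyses of \citet{mishchenko2022} and \citet{horvath2022} are in expectation and communicate after whole local epochs, while \citet{li2025} shuffle the clients.

Our change is to absorb the drift of the whole $M\times N$ array at once, in an unsquared norm. Drift within a round and drift across rounds then need no separate treatment. The noise at each query point is a single weighted sum, to which Lemma~\ref{lem:swap} applies directly.

\paragraph{The moment inequality.}
Lemma~\ref{lem:swap} is the exchangeable-pairs argument of \citet[Proposition~1.2 and Theorem~1.5(iii)]{chatterjee2007}, written for vectors and several permutations; see \citet{mackey2014} for matrices. We claim no novelty for the technique, and we include the whole proof.

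\paragraph{Lower bounds.}
The bias of SGD on a piecewise quadratic underlies the lower bounds of \citet{rajput2020}, \citet{woodworth2020}, \citet{yun2022}, \citet{glasgow2022}, and \citet{cha2023}. We take from this line of work the form of the instance and the use of extra coordinates to exclude extreme step-sizes. As in \citet{cha2023}, both curvatures are of order $L$.

The analysis of \citet{yun2022} conditions on the signs of the iterate and of partial sums, and couples the process to a quadratic one. It treats larger step-sizes on another instance, using a lemma of \citet{safran2020}. All of this is done once for each method. We use \eqref{eq:mean} and \eqref{eq:window} instead, a combination that we have not seen elsewhere.

\section{Proofs of upper bounds}

The proof of Theorem~\ref{thm:upper} has three parts. The first two hold for arbitrary permutations. The third uses Lemma~\ref{lem:swap}, which is proved in Appendix~\ref{app:swap}.

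\subsection{Proof of upper bound for minibatch and local $\RR$ (Theorem~\ref{thm:upper})}
\label{app:upper}

Put $\gamma=\alpha N$, so that $\gamma\mu\le\gamma L\le\bar\rho\gamma L\le\frac16$.

\paragraph{An epoch is an inexact gradient step.}
Fix an epoch that starts at $\vx$ and ends at $\vx^+$. When a machine computes its $i$-th gradient, the first $n_i=B\lfloor(i-1)/B\rfloor$ gradients of all machines have entered its iterate through averaging. It has also applied its own gradients with indices in $I_i$, where $I_i=\{j: n_i<j<i\}$ for local $\RR$ and $I_i=\emptyset$ for minibatch $\RR$. Note that $|I_i|\le b$ and $n_i+|I_i|\le N$.

For an array of vectors $v=(v^m_i)_{m\in[M],\,i\in[N]}$, define
\[
(Wv)^m_i=\frac1M\sum_{l=1}^M\sum_{j\le n_i}v^l_j+\sum_{j\in I_i}v^m_j,
\qquad
\av{v}=\frac1{MN}\sum_{m,i}\norm{v^m_i}.
\]
For each $i$, we have $\sum_m\norm{(Wv)^m_i}\le\sum_m\sum_{j<i}\norm{v^m_j}$. Hence $\av{Wv}\le N\av{v}$.

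Let $g$ be the array of gradients that the method computes, and let $h$ hold the same gradients evaluated at $\vx$:
\[
g^m_i=\nabla f^m_{\sigma^m(i)}\big(\vx-\alpha(Wg)^m_i\big),
\qquad
h^m_i=\nabla f^m_{\sigma^m(i)}(\vx).
\]
Smoothness and the splitting $Wg=Wh+W(g-h)$ give
\begin{equation}\label{eq:absorb}
\av{g-h}\le\alpha L\av{Wg}\le\alpha L\av{Wh}+\tfrac16\av{g-h}.
\end{equation}
The epoch ends at $\vx^+=\vx-\frac\alpha M\sum_{m,i}g^m_i$, and the entries of $h$ have mean $\nabla F(\vx)$. Therefore
\[
\vx^+=\vx-\gamma\big(\nabla F(\vx)+\bm r\big),
\qquad
\norm{\bm r}\le\av{g-h}\le\tfrac65\alpha L\av{Wh}.
\]
Write $h^m_i=\nabla F^m(\vx)+\xi^m_i$, so that
\[
(Wh)^m_i=n_i\nabla F(\vx)+|I_i|\,\nabla F^m(\vx)+(W\xi)^m_i .
\]
With $G=\norm{\nabla F(\vx)}$ and $Z=b\tau+\av{W\xi}$, Assumption~\ref{as:obj} yields $\av{Wh}\le\bar\rho NG+Z$. Setting $R=\alpha LZ$, we conclude that $\norm{\bm r}\le(G+6R)/5$.

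\paragraph{Descent over $K$ epochs.}
Since $F$ is $L$-smooth and $\gamma L\le\frac16$,
\begin{align*}
\frac{F(\vx^+)-F(\vx)}{\gamma}
&\le-G^2+G\norm{\bm r}+\tfrac1{12}(G+\norm{\bm r})^2\\
&\le-\tfrac45G^2+\tfrac65GR+\tfrac3{25}(G+R)^2
=-\tfrac12G^2+3R^2-\tfrac9{50}(G-4R)^2 .
\end{align*}
Let $Z_k$ be the value of $Z$ in epoch $k$. Dropping the last square and using the P{\L} condition gives $\Delta_k\le(1-\gamma\mu)\Delta_{k-1}+3\gamma\alpha^2L^2Z_k^2$. Thus
\begin{equation}\label{eq:pathwise}
\Delta_K\le e^{-\gamma\mu K}\Delta_0+\frac{3\alpha^2L^2}{\mu}\,Y,
\qquad
Y=\sum_{k=1}^K\gamma\mu(1-\gamma\mu)^{K-k}Z_k^2 .
\end{equation}

\paragraph{Bounding the noise.}
Each $(W\xi)^m_i$ is a weighted sum of entries of $\xi$, with $Mn_i$ weights equal to $1/M$ and $|I_i|$ weights equal to $1$. The squared weights sum to at most $\frac NM+b$. Conditionally on the earlier epochs, the row $(\xi^m_i)_i$ is a uniform shuffle of the vectors $\nabla f^m_i(\vx)-\nabla F^m(\vx)$, independently over $m$. These vectors sum to zero and have norm at most $\nu$. Lemma~\ref{lem:swap} and the triangle inequality in $L^{2p}$ therefore give
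\begin{equation}\label{eq:Z}
\norm{Z_k}_{L^{2p}}\le Q:=b\tau+\nu\sqrt{2p\,(N/M+b)} .
\end{equation}
The weights in $Y$ sum to at most $1$, so $\norm{Y}_{L^p}\le Q^2$. By Markov's inequality, $Y\le eQ^2$ with probability at least $1-e^{-p}\ge1-\delta$. Since $Q^2\le2b^2\tau^2+4p\nu^2(N/M+b)$ and $12e<33$, \eqref{eq:pathwise} implies \eqref{eq:upper}. Parts (a) and (b) are the case $\alpha=\Lambda/(\mu NK)$. \qed

\subsection{A moment bound for shuffled sums}
\label{app:swap}

\begin{lemma}\label{lem:swap}
Let $M,N\ge1$. For each $m\in[M]$, let $v^m_1,\dots,v^m_N\in\R^d$ have sum zero and norms at most $\nu$. Let $\sigma^1,\dots,\sigma^M$ be independent uniform permutations of $[N]$. For fixed real weights $\omega^m_i$, put
\[
S=\sum_{m,i}\omega^m_i\,v^m_{\sigma^m(i)},\qquad V=\sum_{m,i}(\omega^m_i)^2 .
\]
Then $\norm{S}_{L^{2p}}\le\nu\sqrt{2pV}$ for every integer $p\ge1$.
\end{lemma}
\begin{proof}
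For a triple $t=(m,i,j)$ with $i<j$, let $S_t$ be the value of $S$ after $\sigma^m(i)$ and $\sigma^m(j)$ are swapped. The pairs $(S,S_t)$ and $(S_t,S)$ have the same law, and
\[
S-S_t=d_t\,\big(v^m_{\sigma^m(i)}-v^m_{\sigma^m(j)}\big),\qquad d_t=\omega^m_i-\omega^m_j .
\]
In particular, $\norm{S-S_t}^2\le4\nu^2d_t^2$. The identity $\sum_{i<j}(a_i-a_j)(u_i-u_j)=N\sum_ia_iu_i-\sum_ia_i\sum_ju_j$ gives both $\sum_t(S-S_t)=NS$ and $\sum_td_t^2\le NV$.

Let $\phi(s)=\norm{s}^{2p-2}s$. Its Jacobian has operator norm $(2p-1)\norm{s}^{2p-2}$, which is convex in $s$. Integrating along a segment gives
\[
\norm{\phi(s)-\phi(s')}\le\tfrac{2p-1}2\big(\norm{s}^{2p-2}+\norm{s'}^{2p-2}\big)\norm{s-s'} .
\]
Using $\norm{S}^{2p}=\langle\phi(S),S\rangle$ and the symmetry of $(S,S_t)$, we get
\begin{align*}
\E\norm{S}^{2p}
=\frac1N\sum_t\E\langle\phi(S),S-S_t\rangle
&=\frac1{2N}\sum_t\E\langle\phi(S)-\phi(S_t),S-S_t\rangle\\
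&\le(2p-1)\cdot2\nu^2V\cdot\E\norm{S}^{2p-2}.
\end{align*}
Iterate, and note that $1\cdot3\cdots(2p-1)\le p^p$ by the AM--GM inequality.
\end{proof}

\subsection{Proof of upper bound with $\syncshuf$ (Theorem~\ref{thm:sync})}
\label{app:sync}

Inequality \eqref{eq:pathwise} holds with $\tau=\lambda$ and $\rho=1$, so only \eqref{eq:Z} has to be replaced. Condition on the earlier epochs and fix $(m,i)$. Each $\sigma^m$ is still uniform, so the part $\sum_{j\in I_i}\xi^m_j$ of $(W\xi)^m_i$ has $L^{2p}$ norm at most $\nu\sqrt{2pb}$ by Lemma~\ref{lem:swap}.

For the averaged part and $t\in[N]$, let $C_t$ be the set of $l\in[M]$ such that $t\equiv j+lN/M\pmod N$ for some $j\in[n_i]$. These sets are deterministic. The size of $C_t$ is the number of $j\in[n_i]$ congruent to $t$ modulo $N/M$, so $\omega_t:=|C_t|-\lfloor n_iM/N\rfloor\in\{0,1\}$. The machines that have component $\sigma(t)$ among their first $n_i$ are exactly $\pi^{-1}(l)$ for $l\in C_t$. Evaluating all gradients at $\vx$ and using $\sum_t(\nabla\bar f_{t}-\nabla F)=0$, we obtain
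\[
\sum_{l=1}^M\sum_{j\le n_i}\xi^l_j
=\sum_{t=1}^N\omega_t\big(\nabla\bar f_{\sigma(t)}-\nabla F\big)
+\sum_{t=1}^N\sum_{l\in C_t}\big(\nabla f^{\pi^{-1}(l)}_{\sigma(t)}-\nabla\bar f_{\sigma(t)}\big).
\]
Assumption~\ref{as:intra} gives $\norm{\nabla\bar f_t-\nabla F}\le\nu$, so Lemma~\ref{lem:swap} bounds the first sum by $\nu\sqrt{2pN}$ in $L^{2p}$. Given $\sigma$, the same lemma for the single permutation $\pi^{-1}$ of $[M]$ bounds each of the $N$ inner sums by $\lambda\sqrt{2pM}$. Hence
\[
\norm{Z_k}_{L^{2p}}\le Q:=b\lambda+\sqrt{2p}\,\Big(\nu\sqrt b+\frac{\nu\sqrt N}{M}+\frac{\lambda N}{\sqrt M}\Big).
\]
Now $Q^2\le8p\,(\lambda^2b^2+\nu^2b+\nu^2N/M^2+\lambda^2N^2/M)$ and $24e<66$. Markov's inequality finishes the proof as before. \qed

\section{Proofs of lower bounds}

\subsection{Proof of lower bound for minibatch and local $\RR$ (Theorem~\ref{thm:lower})}
\label{app:lower}

\paragraph{The instance.}
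Let $a=L/8$, and let $\chi_1,\dots,\chi_N\in\{\pm1\}$ sum to zero. On $\R^3$, define
\[
H(x)=\frac a2x^2-\frac a4x|x|,\qquad
F(x,y,z)=H(x)+\frac\mu2y^2+\frac L2z^2,\qquad
f^m_i=F+\nu\chi_ix .
\]
The derivative $H'(x)=ax-\frac a2|x|$ has slopes $\frac a2\ge\mu$ and $\frac{3a}2\le L$. So the components are $L$-smooth and $\mu$-strongly convex, $F\in\Fcmp(L,\mu,\nu,0)$, and $F^*=0$. Start at $(0,\nu/\mu,\nu/\sqrt{\mu L})$.

An epoch consists of $n$ updates, each using $\beta$ components per machine. Here $(n,\beta)=(N/B,B)$ for minibatch $\RR$ and $(n,\beta)=(N,1)$ for local $\RR$. In total there are $T=nK\ge2$ updates. We show that
\begin{equation}\label{eq:goal}
\E\Delta_K=\Omega\Big(\frac{\nu^2}{\mu TJ}\min\Big\{1,\frac{\kappa\ell}T\Big\}\Big)
\end{equation}
in two cases, which give the two terms of \eqref{eq:lower}:
\[
\text{(I) either method, with }(\ell,J)=(n,M\beta);\qquad
\text{(II) local }\RR\text{, with }(\ell,J)=(B,1).
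\]
In both cases, $\ell\ge2$ by Assumption~\ref{as:param}.

If $\eta\le1/(\mu T)$, the final $y$-coordinate is at least $(1-1/T)^T\nu/\mu\ge\nu/(4\mu)$. If $\eta\ge2/L$, then $|z|$ never decreases. Either way, $\Delta_K\ge\nu^2/(32\mu)$, which implies \eqref{eq:goal}. We may therefore assume that $\theta:=\eta a$ satisfies
\begin{equation}\label{eq:theta}
\frac2T\le\frac{\kappa}{8T}<\theta<\frac14 .
\end{equation}

\paragraph{A formula for the mean.}
Number the updates $t=0,\dots,T-1$. Let $x^m_t$ be the first coordinate on machine $m$ after $t$ updates, and let $\zeta^m_t$ be the mean of the $\beta$ signs that this machine uses in update $t$. That update maps
\begin{equation}\label{eq:step}
x^m_t\ \longmapsto\ x^m_t-\eta H'(x^m_t)-\eta\nu\zeta^m_t .
\end{equation}
It then averages the machines: always for minibatch $\RR$, and when $B$ divides $t+1$ for local $\RR$. Let a bar denote the mean over machines, and put $u_t=\frac1M\sum_m\E|x^m_t|$ and $q=1-\theta$. Averaging preserves $\bar x$, and $\E\zeta^m_t=0$. So $\E\bar x_{t+1}=q\,\E\bar x_t+\frac\theta2u_t$, and hence
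\begin{equation}\label{eq:mean}
\E\bar x_T=\frac U2,\qquad U=\theta\sum_{t=0}^{T-1}q^{T-1-t}u_t .
\end{equation}

\paragraph{The noise keeps $u_t$ from being small.}
Let $S$ be the sum of the signs in $k\le N/2$ fixed positions of one epoch, over $M'$ machines. Two signs on the same machine have correlation $-\frac1{N-1}$, so $\E S^2=M'k\frac{N-k}{N-1}\ge\frac{M'k}2$. Lemma~\ref{lem:swap} gives $\E S^4\le(4M'k)^2$. By H\"older's inequality,
\begin{equation}\label{eq:anti}
\E|S|\ge\frac{(\E S^2)^{3/2}}{(\E S^4)^{1/2}}\ge\frac{\sqrt{M'k}}{12}.
\end{equation}

Let $w=\lfloor\min\{\frac\ell2,\frac1{4\theta}\}\rfloor\ge1$. Call a window of updates $s,\dots,s+w-1$ \emph{good} if it contains no $t$ such that $\ell$ divides $t+1$. A good window lies within one epoch, and in case (II) it contains no averaging. We claim that every good window satisfies
\begin{equation}\label{eq:window}
D:=\frac{\eta\nu}{12}\sqrt{\frac wJ}\ \le\ u_s+u_{s+w}+\frac{3\theta}2\sum_{t=s}^{s+w-1}u_t .
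\end{equation}
In case (I), average \eqref{eq:step} over the machines and sum over the window to get
\[
\eta\nu\sum_t\bar\zeta_t=\bar x_s-\bar x_{s+w}-\frac\eta M\sum_{t,m}H'(x^m_t).
\]
Take expected absolute values. Use \eqref{eq:anti} with $(M',k)=(M,w\beta)$ on the left, and $|H'(x)|\le\frac{3a}2|x|$ on the right. In case (II), there is no averaging, so $\eta\nu\sum_t\zeta^m_t=x^m_s-x^m_{s+w}-\eta\sum_tH'(x^m_t)$ for each $m$. Argue in the same way with $(M',k)=(1,w)$, and then average over $m$. This proves \eqref{eq:window}.

\paragraph{Summing over windows.}
Since $2w\le\ell$, one of any two adjacent windows is good. So for all $0\le s<T-2w$,
\[
D\le u_s+u_{s+w}+u_{s+2w}+\frac{3\theta}2\sum_{j=0}^{2w-1}u_{s+j}.
\]
This range of $s$ is nonempty because $2w\le\frac1{2\theta}<T$. The coefficients on the right sum to $3+3\theta w\le4$. Multiply by $\theta q^{T-1-s}$ and sum over $s$. Each shifted sum $\theta\sum_sq^{T-1-s}u_{s+j}$ is at most $U$, because $q\le1$. Therefore
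\[
D\,(q^{2w}-q^T)\le4U .
\]
Here $q^{2w}\ge1-2w\theta\ge\frac12$, and $q^T\le e^{-2}<\frac16$ by \eqref{eq:theta}. So \eqref{eq:mean} gives $\E\bar x_T\ge D/24$. Since $H(x)\ge\frac a4x^2$,
\begin{equation}\label{eq:final}
\E\Delta_K\ge\frac a4(\E\bar x_T)^2\ge\frac{aD^2}{2304}.
\end{equation}
Finally, $aD^2=\frac{\eta\nu^2\,\theta w}{144J}$ and $\eta>\frac1{\mu T}$, while \eqref{eq:theta} gives
\begin{equation}\label{eq:thetaw}
\theta w\ge\min\Big\{\frac{\theta\ell}4,\frac18\Big\}\ge\frac1{32}\min\Big\{1,\frac{\kappa\ell}T\Big\}.
\end{equation}
This proves \eqref{eq:goal}. \qed

\subsection{Proof of lower bound under heterogeneity (Proposition~\ref{prop:hetero})}
\label{app:hetero}

The function class grows with $L$, so we may take $L=16\mu$, and then $a=2\mu$. Keep the same $F$, and replace $\nu$ by $\tau$ in the initial point. Choose $\chi^1,\dots,\chi^M\in\{0,\pm1\}$ with sum zero and at most one zero entry, and set $f^m_i=F+\tau\chi^mx$. This problem lies in $\Fobj(L,\mu,0,\tau,1)$, and its iterates are deterministic.

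Follow case (II) above, with $\tau\chi^m$ in place of $\nu\zeta^m_t$. The extreme step-sizes give $\Delta_K\ge\tau^2/(32\mu)$. For the others, \eqref{eq:mean} holds because $\sum_m\chi^m=0$. Also, \eqref{eq:window} holds with $D=\frac23\eta\tau w$, because $\frac1M\sum_m|\chi^m|\ge\frac23$. Now \eqref{eq:final} and \eqref{eq:thetaw} give $\Delta_K=\Omega(\tau^2(\theta w)^2/\mu)=\Omega(\frac{\tau^2B^2}{\mu N^2K^2})$. \qed

\end{document}
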